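\documentclass[preprint]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asu}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MISE}{MISE}

\begin{document}
\begin{frontmatter}
\title{Second-Order Minimax Bounds for Convolution Estimators of a Response Density with Additional Covariate Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a linear regression with independent errors, the response density can be estimated from $N$ complete cases and $M$ additional covariate observations by convolving residuals with fitted values. Put $L=N+M$. Fitzpatrick, Loughman and Flitcroft bounded the mean square error of this estimator by terms of order $1/N$ and $1/L$ and a remainder of order $(NL)^{-4/5}$. We determine how far any estimator can reduce this remainder, up to an additive $O(N^{-2})$, when the densities of the error and of the linear predictor lie in a sufficiently large Sobolev ball of integer order $s\ge1$. If the slope is known, the minimax excess of the mean square error at a point over the asymptotic variance has order $(NL)^{-4s/(4s+1)}$. For $s=1$ the exponent $4/5$ therefore cannot be improved while $M=o(N^{3/2})$. The lower bound also holds for an unknown slope. It is then attained, under moment and design conditions, if the slope's share of the asymptotic variance is multiplied by any constant greater than one. For the integrated error, with known slope, the answer is different. No nonrandom kernel and bandwidth improve on $(NL)^{-4s/(4s+1)}$, but a thresholded convolution estimator attains $N^{-2s/(2s+1)}L^{-1}$, and this order is optimal.
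\end{abstract}
\end{frontmatter}

\section{Introduction}
Kernel smoothing of $N$ observations estimates a twice differentiable density $f_Y$ with a mean square error (MSE) of order $N^{-4/5}$. More is possible when $Y$ is the response in a regression model
\begin{equation}\label{model}
Y=X^T\alpha+\eps
\end{equation}
whose error is independent of the covariate vector $X\in\mathbb R^J$. Then $f_Y$ is a convolution, and convolving estimates of its two factors can give an MSE of order $1/N$.

Frees \cite{frees} observed this effect for densities of functions of several observations. Schick and Wefelmeyer \cite{sw04,sw13} proved functional limit theorems for sums of independent variables and for nonparametric regression. M\"uller \cite{muller} constructed efficient estimators when responses are missing at random, and St{\o}ve and Tj{\o}stheim \cite{stove} derived bias and variance expansions.

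Fitzpatrick, Loughman and Flitcroft \cite{flf} asked how the error depends on the number $M$ of additional observations of $X$ alone. With $L=N+M$ and bandwidth $h$, their bound for the MSE is
\[
O(1/N)+O(1/L)+O(h^4)+O\big(1/(hNL)\big).
\]
Balancing the last two terms gives their bandwidth, of order $(NL)^{-1/5}$, and a remainder of order $(NL)^{-4/5}$. This remainder is the origin of their rate $M^{-4/5}$ for the approach to a saturation level. It is natural to ask whether the remainder belongs to their estimator or to the estimation problem.

An ordinary minimax bound of order $1/N$ cannot answer this question, and neither can an asymptotic efficiency bound. One must subtract the leading terms with their exact constants and bound what is left. Such second-order minimax bounds were obtained by Golubev and Levit \cite{gl} for distribution functions, by Golubev and H\"ardle \cite{gh} for partial linear models, and by Dalalyan, Golubev and Tsybakov \cite{dgt} for shift parameters.

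The value of a convolution is a bilinear functional. For quadratic and bilinear functionals, the lower bounds of Bickel and Ritov \cite{br}, Birg\'e and Massart \cite{bm} and Robins et al.\ \cite{robins} show that the remainder is unavoidable when it is \emph{larger} than $1/N$. When it is smaller, Butucea and Meziani \cite{butucea} bounded it from above in a Gaussian sequence model and conjectured that their bound is sharp. We know of no corresponding lower bound for convolution density estimation, even for $M=0$.

Suppose that the densities of $\eps$ and $X^T\alpha$ lie in a sufficiently large Sobolev ball of integer order $s\ge1$. Our contributions are the following, with all orders understood up to an additive $O(N^{-2})$.
\begin{enumerate}
\item At a point, the worst-case excess of the MSE of any estimator over the asymptotic variance of the convolution estimator is at least of order $(NL)^{-4s/(4s+1)}$. For $s=1$ this is the remainder in \cite{flf}.
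\item The convolution estimator attains this order when the slope is known. With an estimated slope it does so under moment and design conditions, provided that the slope's share of the variance is multiplied by a constant $\kappa>1$.
\item For the mean integrated square error (MISE) with known slope, the minimax excess has the smaller order $N^{-2s/(2s+1)}L^{-1}$. Thresholding attains it, whereas every nonrandom kernel and bandwidth leave an excess of order at least $(NL)^{-4s/(4s+1)}$.
\item With known slope, the excess can be made $O(N^{-2})$ exactly when $M$ is at least of order $N^{1+1/(2s)}$ for the MSE, and $N^{1+1/(2s+1)}$ for the MISE.
\end{enumerate}

Section \ref{sec:set} defines the estimator and the excess risks. Sections \ref{sec:mse} and \ref{sec:mise} treat the MSE and the MISE. Section \ref{sec:bw} draws the consequences for the bandwidth and for $M$, and Section \ref{sec:end} describes what remains open. Two appendices contain moment calculations.

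\section{The convolution estimator and its excess risk}\label{sec:set}
We observe i.i.d.\ pairs $(X_j,Y_j)$, $j\le N$, from \eqref{model}, and further independent copies $X_{N+1},\dots,X_L$ of $X$. The intercept is absorbed in $\eps$. Let $f$ and $g$ be the densities of $\eps$ and $W=X^T\alpha$, so that $f_Y=f*g$. The convolution estimator with slope $a$ is
\begin{equation}\label{est}
\hat f_Y(y;a)=\frac1{NL}\sum_{i=1}^L\sum_{j=1}^N K_h\big(y-X_i^Ta-(Y_j-X_j^Ta)\big),\qquad K_h=h^{-1}K(\cdot/h).
\end{equation}
In \cite{flf}, $K$ is Gaussian and $a$ is the least squares slope. Fix $y$, and let $\mu=EX$, $\Sigma=\operatorname{Cov}X$ and $\sigma^2=\Var\eps$. Define
\[
V=\frac{\Var g(y-\eps)}N+\frac{\Var f(y-W)}L,\qquad
S=\frac{\sigma^2d^T\Sigma^{-1}d}N,\qquad d=E[(X-\mu)f'(y-W)].
\]
The linearization of \eqref{est} has variance $V$ when the true slope is used, and $V+S$ when the least squares slope is used. The integral of $V$ over $y$ is
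\[
\bar V=\frac{\|g\|_2^2-\|f_Y\|_2^2}N+\frac{\|f\|_2^2-\|f_Y\|_2^2}L .
\]

\subsection{Notation}
Write $\|u\|_{(s)}^2=\sum_{k\le s}\|u^{(k)}\|_2^2$. We use the standard inequalities $\|u\|_\infty\le\|u\|_{(1)}$ and $\|uv\|_{(s)}\le C\|u\|_{(s)}\|v\|_{(s)}$. Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O$, may depend on $s,J,y$ and on the constants $B,\kappa$ below. They never depend on $N$, $M$ or the distribution. ``For large $N$'' is also meant uniformly in $M\ge0$. Put
\[
\gamma=N/L,\qquad \rho=(NL)^{-4s/(4s+1)},\qquad \rho_+=\rho+N^{-2},\qquad \bar\rho=N^{-2s/(2s+1)}L^{-1}.
\]

\subsection{Assumptions}
Fix integers $s,J\ge1$ and a constant $B$. Let $\cP$ be the class of models \eqref{model} that satisfy the following conditions.
\begin{asu}\label{A1}
$\|f\|_{(s)}\le B$ and $\|g\|_{(s)}\le B$.
\end{asu}
\begin{asu}\label{A2}
$|X|\le B$, the eigenvalues of $\Sigma$ are at least $1/B$, and $E\eps^8\le B$. Given the last $J-1$ coordinates of $X$, the variable $W$ has a density whose norm $\|\cdot\|_{(1)}$ is at most $B$.
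\end{asu}
For $s=1$, Assumption \ref{A1} bounds $f_Y''=f'*g'$, the quantity that governs the bias in \cite{flf}. Assumption \ref{A2} is there to allow estimation of the slope. No upper bound is placed on $|\alpha|$. In all lower bounds we assume that $B\ge B_0(s,J)$ is large enough for $\cP$ to contain the models constructed in the proofs.

We study the minimax excess risks
\[
\cE=\inf\sup_{\cP}\{\MSE-V\},\qquad
\cE_\kappa=\inf\sup_{\cP}\{\MSE-V-\kappa S\},\qquad
\bar\cE=\inf\sup_{\cP}\{\MISE-\bar V\}.
\]
The infima are over all estimators. In $\cE$ and $\bar\cE$ the estimator is given $\alpha$; in $\cE_\kappa$ it is not.

\section{Theoretical Analysis of the MSE}\label{sec:mse}
The lower bound uses a prior with two parts. A scalar parameter $\tau$ accounts for $V$, and a hidden sign $\zeta$ accounts for $\rho$. To recover $V$ with an error as small as $N^{-2}$, we need a path that is least favourable at every one of its points. Paths of this kind were used for another purpose by van der Laan and Gruber \cite{vdl}.

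Let $\chi$ be a smooth even density that is positive on $(-1,1)$ and zero elsewhere. For $N\ge3$ put
\[
f_0=\chi,\qquad p_0(x)=\tfrac13\{\chi(x-N)+\chi(x)+\chi(x+N)\}.
\]
The letter $p$ will denote the density of $Z=y-W$, so that $f_Y(y)=\int fp$. The outer bumps serve only to make $S$ negligible. A dot denotes a derivative in $\tau$.

\begin{lemma}\label{flow}
There are $\tau_0>0$, independent of $N$ and $M$, and densities $f_\tau=f_0e^{a_\tau}$ and $p_\tau=p_0e^{\tilde a_\tau}$, $|\tau|\le\tau_0$, such that
\begin{equation}\label{ode}
\dot a_\tau=p_\tau-F(\tau),\qquad \dot{\tilde a}_\tau=\gamma\{f_\tau-F(\tau)\},\qquad F(\tau)=\int f_\tau p_\tau .
\end{equation}
The functions $a_\tau,\tilde a_\tau,\dot a_\tau,\gamma^{-1}\dot{\tilde a}_\tau$ are uniformly bounded in $C^{s+3}[-1,1]$. Outside $[-1,1]$, $\tilde a_\tau$ is a uniformly bounded constant. Moreover,
\[
\dot F(\tau)=I(\tau):=\int f_\tau p_\tau^2+\gamma\int p_\tau f_\tau^2-(1+\gamma)F(\tau)^2 .
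\]
\end{lemma}
\begin{proof}
Restricted to $[-1,1]$, \eqref{ode} is an ordinary differential equation in the Banach space $C^{s+3}[-1,1]^2$, which we start at zero. Its right side is bounded and Lipschitz on the unit ball, uniformly in $\gamma\le1$. The Picard--Lindel\"of theorem gives the solution and the bounds. Outside $[-1,1]$ the second equation reads $\dot{\tilde a}_\tau=-\gamma F$. The masses of $f_\tau$ and $p_\tau$ solve $\dot z=F(1-z)$ and $\dot z=\gamma F(1-z)$, so they stay equal to one. Differentiating $F$ gives the last formula.
\end{proof}

We now add bumps with random signs, as in \cite{bm}, and couple the signs in the two densities, as in \cite{robins}. Let $\beta$ be smooth, supported in $(0,1)$ and orthogonal to all polynomials of degree at most $s$, with $\int\beta^2=1$. For a constant $A$ put
\[
T=\lceil A(NL)^{1/(4s+1)}\rceil,\qquad\delta=T^{-s},\qquad
w(x)=\sum_{k=0}^{T-1}\omega_k\,\beta\big(T(x+\tfrac12)-k\big),
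\]
and
\begin{equation}\label{pert}
f=f_\tau+\delta w,\qquad p=p_\tau+\zeta\delta w .
\end{equation}
Here $\zeta,\omega_0,\dots,\omega_{T-1}$ are independent uniform signs. The function $w$ is bounded and supported in $[-\frac12,\frac12]$, where $f_\tau,p_\tau\ge c$. Thus $f$ and $p$ are densities for large $N$. We have $\int w^2=1$, and Taylor expansion on each of the $T$ cells gives
\begin{equation}\label{vanish}
\Big|\delta\int wu\Big|\lesssim\frac{\delta^2}T\,\|u\|_{C^{s+1}[-1,1]} .
\end{equation}

\begin{lemma}\label{test}
Fix $\tau$. Let the data be independent samples of size $N$ from $f$ and of size $L$ from $p$. If $A$ is a large enough constant, then $E\Var(\zeta\mid\mathrm{data})\ge1/2$ for large $N$.
\end{lemma}
\begin{proof}
Let $P_\pm$ be the law of the data given $\zeta=\pm1$. Then
\[
E\Var(\zeta\mid\mathrm{data})=\int\frac{2\,dP_+\,dP_-}{dP_++dP_-}\ge1-\mathrm{TV}(P_+,P_-).
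\]
Poisson samples with mean sizes $2N$ and $2L$ contain the original samples with probability $1-o(1)$. It therefore suffices to show that the total variation distance for Poisson samples is at most $1/4$.

For Poisson samples the cells are independent given $\zeta$. In one cell, let $\Lambda_\pm$ be the likelihood ratio of the first sample under a bump of sign $\pm$, relative to no bump. Write $\Lambda_\pm=x\pm z$, and write $\tilde x\pm\tilde z$ for the corresponding ratios of the second sample. After averaging over $\omega_k$, the likelihood ratio of the cell is $x\tilde x+\zeta z\tilde z$. With $E_0$ denoting expectation without bumps, the squared Hellinger distance in the cell is
\[
E_0\big(\sqrt{x\tilde x+z\tilde z}-\sqrt{x\tilde x-z\tilde z}\big)^2\le2\,E_0\frac{z^2}x\;E_0\frac{\tilde z^2}{\tilde x}.
\]
We have $z^2/x\le(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2$. The squared Hellinger distance between Poisson processes is at most that between their intensities. Hence the two expectations are $O(N\delta^2/T)$ and $O(L\delta^2/T)$. Summing over the cells bounds the total squared Hellinger distance by $CNL\delta^4/T\le CA^{-4s-1}$, with $C$ independent of $A$.
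\end{proof}

\begin{theorem}\label{low}
Let $B\ge B_0$ and $\kappa\ge0$. For large $N$ and all $M\ge0$, every estimator, even one that is given $\alpha$, satisfies
\[
\sup_{\cP}\{\MSE-V-\kappa S\}\ge c\,(NL)^{-4s/(4s+1)}-CN^{-2}.
\]
\end{theorem}
\begin{proof}
\emph{The models.} Take \eqref{pert}, with $\tau$ independent of the signs and with prior density $\pi(\tau)\propto\cos^2(\pi\tau/(2\tau_0))$ on $[-\tau_0,\tau_0]$. Let $\eps\sim f$, $Z\sim p$, $W=y-Z$ and $\alpha=(N,0,\dots,0)^T$. The first coordinate of $X$ is $W/N$, and the others are independent uniform signs.

Since $\|\delta w\|_{(s)}\lesssim1$ and each outer bump has mass at least $c$, these models belong to $\cP$. The outer bumps have equal mass, so $\mu=O(1/N)$. The function $f'$ is bounded, and $f'(Z)$ vanishes unless $|Z|\le1$. It follows that $d=O(1/N)$ and $S=O(N^{-3})$.

Given $\alpha$, the data amount to the independent samples $(\eps_j)_{j\le N}$ and $(Z_i)_{i\le L}$ and some ancillary signs. Write $Q=\int fp$ for the target. Expanding in $\delta$ and using \eqref{vanish} on the linear terms gives
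\begin{equation}\label{three}
Q=F(\tau)+\zeta\delta^2+O(\delta^2/T),\qquad \dot Q=I(\tau)+O(\delta^2),\qquad NV=I(\tau)+O(\delta^2).
\end{equation}

\emph{The first-order term.} From now on $E$ includes the prior. Let $\hat Q$ be an estimator and $e=\hat Q-Q$; we may assume $Ee^2<\infty$. The joint score for $\tau$ is
\[
G=\sum_{j\le N}\frac{\dot f_\tau}{f}(\eps_j)+\sum_{i\le L}\frac{\dot p_\tau}{p}(Z_i)+\frac{\dot\pi}\pi(\tau).
\]
Integration by parts in $\tau$ gives $E[eG]=E\dot Q$, as in the proof of the van Trees inequality \cite{gill}. By \eqref{vanish},
\[
\int\frac{\dot f_\tau^2}f=\int f_\tau\dot a_\tau^2-\delta\int w\dot a_\tau^2+O(\delta^2)=\int f_\tau\dot a_\tau^2+O(\delta^2).
\]
In the same way $\int\dot p_\tau^2/p=\int p_\tau\dot{\tilde a}_\tau^2+O(\gamma^2\delta^2)$. By \eqref{ode} and $L\gamma^2=N\gamma$, we obtain $EG^2=N\,EI(\tau)+O(N\delta^2+1)$. Completing the square and using \eqref{three},
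\begin{equation}\label{square}
Ee^2=\frac{2E\dot Q}N-\frac{EG^2}{N^2}+E\Big(e-\frac GN\Big)^2
=EV+E\Big(e-\frac GN\Big)^2+O\Big(\frac{\delta^2}N+\frac1{N^2}\Big).
\end{equation}

\emph{The second-order term.} We show that the square in \eqref{square} still contains the uncertainty about $\zeta$. Let
\[
G_0=\sum_j\dot a_\tau(\eps_j)+\sum_i\dot{\tilde a}_\tau(Z_i)+\frac{\dot\pi}\pi(\tau),
\]
which is a function of $\tau$ and the data only. Then
\[
G-G_0=-\delta\sum_j\frac{w\dot a_\tau}f(\eps_j)-\zeta\delta\sum_i\frac{w\dot{\tilde a}_\tau}p(Z_i).
\]
Given all parameters, this difference has variance $O(N\delta^2)$ and, by \eqref{vanish}, mean $O(N\delta^2/T)$. Thus $e-G/N$ differs from
\[
\{\hat Q-F(\tau)-G_0/N\}-\zeta\delta^2
\]
by $O(\delta^2/T+\delta/\sqrt N)$ in $L^2$. The expression in braces is a function of $\tau$ and the data. By Lemma \ref{test}, the last display has $L^2$ norm at least $\delta^2/\sqrt2$. For large $N$ it follows that $E(e-G/N)^2\ge\delta^4/8-C\delta^2/N$. Therefore
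\[
Ee^2-E[V+\kappa S]\ge\frac{\delta^4}8-\frac{C\delta^2}N-\frac C{N^2}\ge\frac{\delta^4}{16}-\frac{C'}{N^2}.
\]
Since $\delta^4\asymp\rho$ and a supremum is at least a prior average, the theorem follows.
\end{proof}

For the upper bound, let $K$ have Fourier transform $\exp(-t^{2s}/2)$. This is the Gaussian kernel when $s=1$. Take
\begin{equation}\label{h}
h=\max\{(NL)^{-1/(4s+1)},\,N^{-1/(2s)}\},
\end{equation}
so that $h^{4s}+(NLh)^{-1}+h^{2s}/N\lesssim\rho_+$.

For an unknown slope we use cross-fitting, as in Schick \cite{schick}. Split the complete cases, and also the additional covariates, as evenly as possible into two halves. Compute \eqref{est} on each half, using the least squares slope (fitted with an intercept) from the other half, or zero if that slope is undefined. Let $\hat f_Y^{\rm cf}$ be the average of the two estimates.

\begin{theorem}\label{up}
For large $N$, uniformly over $\cP$ and $M\ge0$,
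\[
\MSE[\hat f_Y(y;\alpha)]\le V+C\rho_+,\qquad
\MSE[\hat f_Y^{\rm cf}(y)]\le V+S+C\sqrt{S\rho_+}+C\rho_+ .
\]
In particular, $\MSE[\hat f_Y^{\rm cf}(y)]\le V+\kappa S+C\rho_+$ for each fixed $\kappa>1$.
\end{theorem}
\begin{proof}
The first bound is Lemma \ref{fixed} with $b=0$.

For the second, index the halves by $k$ and let $k'$ denote the other half. We use the notation $m_k,\Lambda_k,R_k$ of Lemma \ref{fixed}. Let $b_k$ be the truncated slope error of Lemma \ref{ols}, and $b_k^\circ$ its linearization. The estimator is bounded by $C/h\le C\sqrt N$, so the truncation changes the MSE by $O(N^{-3})$. Put
\[
D_k=m_{k'}(b_k)-f_Y(y)+d^Tb_k^\circ .
\]
With bars denoting averages over the two halves, the error of the estimator is
\[
\bar\Lambda-d^T\bar b^\circ+\mathcal R,\qquad \mathcal R=\tfrac12\sum_k\{R_k(b_{k'})+D_k\}.
\]
Independence of $X$ and $\eps$ gives $E[\Lambda_kb_k^\circ]=0$. Hence the first two terms together have mean square $V+S+O(N^{-3})$. The two lemmas give $E\mathcal R^2\lesssim\rho_+$, so that $|E[d^T\bar b^\circ\mathcal R]|\lesssim\sqrt{S\rho_+}$.

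It remains to bound $E[\bar\Lambda\mathcal R]$. Conditioning on half $k$ gives $E[\Lambda_kR_{k'}(b_k)]=0$, and independence gives $E[\Lambda_kD_{k'}]=0$. Since $|Eb_{k'}|\lesssim1/N$, Lemma \ref{fixed}(iii) gives $|E[\Lambda_kR_k(b_{k'})]|\lesssim\rho_+$. Finally, let $\Theta(b)=m_{k'}(b)-m_{k'}(0)-\nabla m_{k'}(0)^Tb$. Then
\begin{equation}\label{last}
E[\Lambda_kD_k]=\nabla m_{k'}(0)^TE[\Lambda_k(b_k-b_k^\circ)]+E[\Lambda_k\Theta(b_k)].
\end{equation}
The first term is $O((|d|+h^s+N^{-1})N^{-3/2})$. As $f$ is bounded, $\sigma^2\ge c$ and $|d|^2/N\lesssim S$. This term is therefore $O(\sqrt{S\rho_+}+\rho_+)$.

For the second term, use a smooth cutoff to extend $\Theta$ from $\{|b|\le b_0/2\}$ to $\mathbb R^J$ with bounded Hessian. By Lemma \ref{ols}, replacing $b_k$ by $b_k^\circ$ changes the term by $O(N^{-2})$. Write $b_k^\circ=n^{-1}\sum_j\nu_j$, the sum being over the $n$ complete cases of half $k$. These cases contribute $n^{-1}\sum_j\lambda_j$ to $\Lambda_k$, where $\lambda_j$ is bounded, $E\lambda_j=0$ and $E[\lambda_j\nu_j]=0$. The rest of $\Lambda_k$ is centred and independent of $b_k^\circ$. Taylor expansion about $b_k^\circ-\nu_j/n$, which is independent of case $j$, gives $E[\lambda_j\Theta(b_k^\circ)]=O(N^{-2})$. Thus the second term in \eqref{last} is $O(N^{-2})$.
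\end{proof}

\section{Theoretical Analysis of the MISE}\label{sec:mise}
Throughout this section $\alpha$ is known. Let $\varphi$ and $\psi$ be the characteristic functions of $\eps$ and $W$. Their empirical versions $\hat\varphi$ and $\hat\psi$ are independent and are based on $N$ and $L$ observations. By Parseval's identity,
\[
2\pi\bar V=\int v(t)\,dt,\qquad v=\frac{|\psi|^2(1-|\varphi|^2)}N+\frac{|\varphi|^2(1-|\psi|^2)}L .
\]
We call an estimator a \emph{kernel convolution estimator} if its Fourier transform is $H\hat\varphi\hat\psi$ for a nonrandom function $H$, which may depend on $N$ and $M$. This covers \eqref{est} with every kernel and bandwidth.

To do better, we apply soft thresholding \cite{dj} to the covariate factor only. The threshold grows with the frequency, in the manner of \cite{delyon}. Let $T_0=N^{1/(2s+1)}$, and let $\tilde f_Y$ have Fourier transform $\hat\varphi\tilde\psi$, where
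\[
\tilde\psi=\hat\psi\Big(1-\frac{\lambda}{|\hat\psi|}\Big)_+,\qquad
\lambda(t)=\begin{cases}0,&|t|\le T_0,\\[2pt] 8\sqrt{\log(e|t|/T_0)/L},&|t|>T_0.\end{cases}
\]

\begin{theorem}\label{thr}
Suppose only that $\|f\|_{(s)}\le B$ and $g\in L^2$. For all $N\ge1$ and $M\ge0$,
\[
\MISE[\tilde f_Y]\le\bar V+C\,N^{-2s/(2s+1)}L^{-1},
\]
where $C$ depends only on $s$ and $B$.
\end{theorem}
\begin{proof}
By independence,
\begin{equation}\label{freq}
E|\hat\varphi\tilde\psi-\varphi\psi|^2=\frac{1-|\varphi|^2}N\,E|\tilde\psi|^2+|\varphi|^2E|\tilde\psi-\psi|^2 .
\end{equation}
For $|t|\le T_0$ this is at most $v+1/(NL)$.

For $|t|>T_0$ put $x=|\psi|$ and $\Delta=|\hat\psi-\psi|-\lambda$, so that $|\tilde\psi|\le(x+\Delta)_+$. Since $E|\hat\psi-\psi|^2\le1/L\le\lambda^2/64$, we have $P(\Delta\le-\lambda/2)\ge1/2$ and $E\Delta_+\le\lambda/8$. On the event $\Delta\le-\lambda/2$ we have $(x+\Delta)_+^2-x^2\le-x\min(x,\lambda/2)$. Hence
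\[
E|\tilde\psi|^2-x^2\le-\tfrac12x\min(x,\lambda/2)+2xE\Delta_++E\Delta_+^2\le3E\Delta_+^2 .
\]
For the last step, the first two terms have a nonpositive sum if $x\ge\lambda/2$, and a sum of at most $2(E\Delta_+)^2$ otherwise.

Hoeffding's inequality gives $P(|\hat\psi-\psi|>z)\le4e^{-Lz^2/4}$, and so $E\Delta_+^2\le16L^{-1}(T_0/|t|)^{16}$. Also $E|\tilde\psi-\psi|^2\le(\lambda+L^{-1/2})^2\le2\lambda^2$. Thus \eqref{freq} exceeds $v$ by at most
\[
\frac{48}{NL}\Big(\frac{T_0}{|t|}\Big)^{16}+\frac{128}L\Big(\frac{|t|}{T_0}\Big)^{2s}|\varphi(t)|^2 .
\]
Integrating over both ranges of $t$ gives an excess of at most $C\{T_0/(NL)+T_0^{-2s}/L\}=2C\bar\rho$.
\end{proof}

For the lower bound, $\bar V$ will come from the low frequencies and the excess from the high ones. Put
\[
r=10s+8,\qquad D=N^{1/(20s+10)},\qquad e_{2j-1}(x)=\cos jx,\quad e_{2j}(x)=\sin jx .
\]
Let $k^r\theta_k$ and $\gamma^{-1/2}k^r\tilde\theta_k$, $k\ge1$, be independent, each with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define densities
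\begin{equation}\label{fam}
f^\circ\propto\chi\,e^{\sum\theta_ke_k},\qquad g^\circ\propto\chi\,e^{\sum\tilde\theta_ke_k},\qquad
f\propto f^\circ(1+u),\qquad g\propto g^\circ(1+\tilde u).
\end{equation}
Here $u=\sum u_k\cos kx$ and $\tilde u=\sum\tilde u_k\cos kx$ have integer frequencies in $[T,2T]$ for some $T\ge D^9$. The pair $(u,\tilde u)$ is random and independent of $(\theta,\tilde\theta)$. We require $\sum|u_k|\le1/2$ and $\sum|\tilde u_k|\le1/2$.

The functions $f^\circ$ and $\gamma^{-1/2}(g^\circ-\chi)$ are supported in $[-1,1]$ and uniformly bounded in $C^{r-2}$. The characteristic functions of $f^\circ$ and $g^\circ$ therefore satisfy
\begin{equation}\label{decay}
|\varphi^\circ(t)|\lesssim(1+|t|)^{2-r},\qquad
|\psi^\circ(t)|\lesssim|\hat\chi(t)|+\sqrt\gamma\,(1+|t|)^{2-r},
\end{equation}
where the Fourier transform $\hat\chi$ decays faster than any power. Moreover,
\begin{equation}\label{shift}
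\varphi(t)=\{1+O(T^{2-r})\}\Big[\varphi^\circ(t)+\tfrac12\sum_ku_k\{\varphi^\circ(t-k)+\varphi^\circ(t+k)\}\Big],
\end{equation}
and likewise for $\psi$.

\begin{lemma}\label{lowfreq}
For any estimator, let $e(t)$ be the error of its Fourier transform, and let $E$ include the prior \eqref{fam}. For large $N$,
\[
\int E|e|^2-\int Ev\ \ge\int_{|t|>D}E|e|^2
-C\Big(\frac{E\sum\tilde u_k^2}N+\frac{E\sum u_k^2}L+\frac{D^5}{NL}+\frac1{N^2}\Big).
\]
The constant $C$ does not depend on $T$ or on the law of $(u,\tilde u)$.
\end{lemma}
\begin{proof}
We may assume $\int E|e|^2<\infty$. Fix $t$ with $E|e(t)|^2<\infty$. Multiply $e^{itx}$ by a smooth function that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$, and take the Fourier series. This gives
\[
e^{itx}=c_0+\sum_kc_ke_k(x)\quad(|x|\le1),\qquad\sum_kk^{2r}|c_k|^2\lesssim(1+|t|)^{2r}.
\]
Let $\Pi_k$ and $\tilde\Pi_k$ be the prior scores for $\theta_k$ and $\tilde\theta_k$. They are independent and centred, with variances of order $k^{2r}$ and $k^{2r}/\gamma$. Define
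\[
G=\psi(\hat\varphi-\varphi)+\varphi(\hat\psi-\psi)+G_1,\qquad
G_1=\frac\psi N\sum_kc_k\Pi_k+\frac\varphi L\sum_kc_k\tilde\Pi_k .
\]
The likelihood score for $\theta_k$ is $\sum_j\{e_k(\eps_j)-\int e_kf\}$. Thus $G$ is the combination of the joint scores for $\theta_k$ and $\tilde\theta_k$ with coefficients $c_k\psi/N$ and $c_k\varphi/L$. The series converges in $L^2$.

The function $\psi$ does not depend on $\theta$, nor $\varphi$ on $\tilde\theta$. Also $\sum_k\bar c_k\,\partial\varphi/\partial\theta_k=1-|\varphi|^2$, and likewise for $\psi$. Integration by parts in each coordinate therefore gives $E[e\bar G]=Ev$. The likelihood scores are centred given the parameters, so $E|G|^2=Ev+E|G_1|^2$. From $E|e-G|^2\ge0$ we obtain
\[
E|e|^2-Ev\ge-E|G_1|^2\ge-C(1+|t|)^{2r}\Big(\frac{E|\psi|^2}{N^2}+\frac{E|\varphi|^2}{NL}\Big).
\]

For $|t|\le D$, \eqref{shift} shows that $\varphi$ and $\psi$ obey \eqref{decay} up to an added $O(T^{2-r})$. Since $D^{2r+1}T^{4-2r}\le1$, the integral of the last bound over $|t|\le D$ is at least $-C\{N^{-2}+D^5/(NL)\}$.

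For the remaining frequencies, \eqref{decay} and Parseval's identity give
\[
\int_{|t|>D}|\varphi|^2\lesssim D^{5-2r}+\|f^\circ u\|_2^2\lesssim N^{-1}+\sum u_k^2,
\]
and likewise for $\psi$. Since $v\le|\psi|^2/N+|\varphi|^2/L$, the lemma follows.
\end{proof}

\begin{theorem}\label{lowmise}
Let $B\ge B_0$. For large $N$ and all $M\ge0$, every estimator satisfies
\[
\sup_{\cP}\{\MISE-\bar V\}\ge c\,N^{-2s/(2s+1)}L^{-1}-CN^{-2},
\]
and every kernel convolution estimator satisfies
\[
\sup_{\cP}\{\MISE-\bar V\}\ge c\,(NL)^{-4s/(4s+1)}-CN^{-2}.
\]
\end{theorem}
\begin{proof}
Use \eqref{fam} with $\alpha=(1,0,\dots,0)^T$, and let the last $J-1$ coordinates of $X$ be independent uniform signs. These models belong to $\cP$ whenever $T^{2s}\sum(u_k^2+\tilde u_k^2)\le4$, which will be the case below. If $L>N^2$, then $\rho,\bar\rho\le N^{-2}$, and both claims follow from Lemma \ref{lowfreq} with $u=\tilde u=0$. Assume now that $L\le N^2$.

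Let $\cK$ be the set of multiples in $[T,2T]$ of a large fixed integer $k_0$. We use only frequencies in $\cK$, with $u_k\in\{0,a\}$ and $\tilde u_k\in\{0,\tilde a\}$. In both constructions $T^{2-r}=o(\min(a,\tilde a))$. Let $k\in\cK$ and $|t-k|\le1/2$. Then $|\varphi^\circ(t-k)|\ge\cos(1/2)$, because $f^\circ$ is supported in $[-1,1]$. All other terms in \eqref{shift} total $O(ak_0^{2-r}+T^{2-r})$. For large $k_0$ and $N$, therefore,
\begin{equation}\label{peak}
a/3\le|\varphi(t)|\le a\quad\text{if }u_k=a,\qquad|\varphi(t)|\le a/10\quad\text{if }u_k=0 .
\end{equation}
The same holds for $\psi$ with $\tilde a$. The intervals $|t-k|\le1/2$ are disjoint and lie in $\{|t|>D\}$.

\emph{All estimators.} We use a sparse prior, as in \cite{dj}, with the same support for both factors. For a constant $A\ge1$ take
\[
T=\lfloor(N/A^2)^{1/(2s+1)}\rfloor,\qquad a=A/\sqrt N,\qquad\tilde a=A/\sqrt L,\qquad(u_k,\tilde u_k)=\omega_k(a,\tilde a),
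\]
where the $\omega_k$ are independent Bernoulli$(q)$ variables.

Reveal every parameter except $\omega_k$, and let $\Lambda$ be the likelihood ratio of $\omega_k=1$ to $\omega_k=0$. The ratios for single observations are $1+O(a)$ and $1+O(\tilde a)$. Hence $E_1\Lambda\le e^{C_1A^2}$, where $E_1$ refers to $\omega_k=1$ and $C_1$ is absolute. Choose $q=e^{-C_1A^2}/2$. By Jensen's inequality, the expected posterior variance of $\omega_k$ is
\[
q(1-q)\,E_1\frac1{1-q+q\Lambda}\ge\frac{q(1-q)}{1+qE_1\Lambda}\ge\frac q3 .
\]
By \eqref{peak}, changing $\omega_k$ changes $\varphi(t)\psi(t)$ by at least $a\tilde a/10$ when $|t-k|\le1/2$. For these $t$ we conclude that $E|e(t)|^2\ge qA^4/(300NL)$. Lemma \ref{lowfreq} now gives
\[
\int E|e|^2-\int Ev\ge\frac{q|\cK|}{NL}\Big(\frac{A^4}{300}-2CA^2\Big)-\frac{CD^5}{NL}-\frac C{N^2},
\]
with $C$ independent of $A$. Fix $A$ so large that the bracket is positive. Then $|\cK|\asymp N^{1/(2s+1)}=D^{10}$, and the first claim follows.

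\emph{Kernel convolution estimators.} Take $T=\lceil(NL)^{1/(4s+1)}\rceil$ and $a=\tilde a=T^{-s}$. Let $u=\tilde u=a\cos kx$ for a single $k$, chosen uniformly from $\cK$. Keeping only the squared bias and the degenerate part of the variance, \eqref{peak} gives, at every $t$ within $1/2$ of $\cK$,
\[
E|e|^2\ge|1-H|^2E|\varphi\psi|^2+|H|^2\,\frac{E(1-|\varphi|^2)(1-|\psi|^2)}{NL}
\ge|1-H|^2\frac{a^4}{81|\cK|}+\frac{|H|^2}{2NL}\ge\frac c{NL}.
\]
These $t$ have total measure of order $T$, and $T/(NL)\asymp a^4\asymp\rho$. By Lemma \ref{lowfreq}, the average excess is at least $ca^4-C\{a^2/N+D^5/(NL)+N^{-2}\}$. Since $D^5=o(T)$, this is at least $c'\rho-C'N^{-2}$.
\end{proof}

\section{Bandwidth Selection and the Number of Additional Covariates}\label{sec:bw}
When $V$ has order $1/N$, one more complete case lowers it by an amount of order $N^{-2}$. Thus $N^2$ times the excess risk counts, up to a constant, the complete cases that the remainder costs. This is the deficiency scale of Hodges and Lehmann \cite{hl}.

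\begin{corollary}\label{main}
Let $B\ge B_0$ and $\kappa>1$, and let $N\to\infty$ with $M=M_N$ arbitrary.
\begin{enumerate}
\item[(i)] If $M=o(N^{1+1/(2s)})$, then $\cE\asymp\cE_\kappa\asymp(NL)^{-4s/(4s+1)}$. Each of $\cE$ and $\cE_\kappa$ is $O(N^{-2})$ if and only if $\liminf M/N^{1+1/(2s)}>0$.
\item[(ii)] If $M=o(N^{1+1/(2s+1)})$, then $\bar\cE\asymp N^{-2s/(2s+1)}L^{-1}$. Moreover, $\bar\cE=O(N^{-2})$ if and only if $\liminf M/N^{1+1/(2s+1)}>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By the four theorems, $\cE$ and $\cE_\kappa$ lie between $c\rho-CN^{-2}$ and $C\rho+CN^{-2}$, while $\bar\cE$ lies between $c\bar\rho-CN^{-2}$ and $C\bar\rho$. It remains to note that
\[
N^2\rho=\big(N^{1+1/(2s)}/L\big)^{4s/(4s+1)},\qquad N^2\bar\rho=N^{1+1/(2s+1)}/L .\qedhere
\]
\end{proof}

Take $s=1$ and a known slope. For the MSE, the Gaussian kernel with the bandwidth order $(NL)^{-1/5}$ of \cite{flf} has the optimal second-order rate among all estimators while $M=o(N^{3/2})$. Beyond that point the bandwidth may be held at $N^{-1/2}$, as in \eqref{h}, and the excess stays $O(N^{-2})$. For the MISE, which is the criterion used to select the bandwidth in \cite{flf}, kernel convolution estimators need at least order $N^{3/2}$ additional covariates to reach that level. Thresholding needs order $N^{4/3}$, and no estimator needs fewer.

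Theorem \ref{thr} has no $N^{-2}$ term, so it is also informative for fixed $N$.

\begin{corollary}
Let $\alpha$ be known, $\|f\|_{(s)}\le B$ and $g\in L^2$. For every $N,M\ge1$,
\[
\MISE[\tilde f_Y]\le\frac{\|g\|_2^2-\|f_Y\|_2^2}N+\frac CM .
\]
\end{corollary}
\begin{proof}
The second term of $\bar V$ is at most $B^2/L$, and $\bar\rho\le1/L$.
\end{proof}

The first term is the MISE of $N^{-1}\sum_jg(\cdot-\eps_j)$, the convolution estimator with unlimited covariate information. It is therefore the known-slope saturation level of \cite{flf}. The amount by which the risk exceeds this level can be made $O(M^{-1})$ in place of $O(M^{-4/5})$.

\section{Concluding remarks}\label{sec:end}
The two losses differ for a simple reason. At a point, many undetectable components of $f$ and $g$ can add up with a common sign, and no estimator can remove the resulting error. In the integrated error the frequencies contribute orthogonally. A kernel estimator is then limited by a single strong frequency, which thresholding can find. The frequencies near the limit of detection remain, and they account for $\bar\rho$.

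Our results have three restrictions. First, the MISE theorems assume a known slope. Second, for the MSE with unknown slope, the lower bound holds at $\kappa=1$, but our matching upper bound needs $\kappa>1$. That lower bound also uses large slopes to make $S$ negligible. Third, the MSE bounds assume equal smoothness of $f$ and $g$. For the MISE, Theorems \ref{thr} and \ref{lowmise} already give the same order for every smoothness of $g$ between $0$ and $s$. We have not determined the exact second-order constants.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{The estimator at a fixed slope}
The Fourier transform of $K_h$ differs from one by at most $\min(1,|ht|^{2s})$. Hence
\begin{equation}\label{kern}
\|K_h*v-v\|_2\lesssim h^s\|v\|_{(s)},\qquad
\Big|\int u\,(K_h*v-v)\Big|\lesssim h^{2s}\|u\|_{(s)}\|v\|_{(s)} .
\end{equation}
The conditional density in Assumption \ref{A2} is bounded by $B$ and supported in an interval of length $2B|\alpha_1|$. Thus $|\alpha_1|\ge1/(2B^2)$. Put $b_0=1/(4B^2)$, so that $|b_1/\alpha_1|\le1/2$ whenever $|b|\le b_0$.

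Consider a sample with $n\asymp N$ complete cases among $l\asymp L$ covariate observations. Let $U(b)$ be the estimator \eqref{est} on this sample, with slope $\alpha+b$ and bandwidth \eqref{h}. Put $\xi(\eps)=g(y-\eps)-f_Y(y)$ and $\eta(W)=f(y-W)-f_Y(y)$, and define
\[
m(b)=EU(b),\qquad\Lambda=\frac1n\sum_{j\le n}\xi(\eps_j)+\frac1l\sum_{i\le l}\eta(W_i),\qquad R(b)=U(b)-m(b)-\Lambda .
\]

\begin{lemma}\label{fixed}
Uniformly over $\cP$ and nonrandom $|b|\le b_0$:
\begin{enumerate}
\item[(i)] $|m(0)-f_Y(y)|\lesssim h^{2s}$, $|\nabla m(0)+d|\lesssim h^s+1/N$ and $\|\nabla^2m(b)\|\lesssim1$;
\item[(ii)] $ER(b)^2\lesssim\rho_++|b|^2/N$;
\item[(iii)] $|E[\Lambda R(b)]-z^Tb/N|\lesssim\rho_++|b|^2/N$ for a bounded vector $z$ that does not depend on $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_b=K_h(y-W_1-\eps_2-(X_1-X_2)^Tb)$. We first show that
\begin{equation}\label{Gam}
\Gamma(b)=E[k_1(\eps_2)k_2(W_1)k_3(X_2)H_b]
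\end{equation}
has bounded first and second derivatives whenever $k_1,k_2,k_3$ are bounded and $\|k_1'\|_2+\|k_2'\|_2\lesssim1$.

Condition on $X_2$ and on the last $J-1$ coordinates of $X_1$. Then $X_1$ is an affine function of $w=W_1$ with bounded slope. Up to the factor $k_3(X_2)$, a second derivative has the form
\[
\iint(k_1f)(x)\,u(w)\,K_h''\big(y_0-x-(1+b_1/\alpha_1)w\big)\,dx\,dw .
\]
Here $y_0$ is constant, and $u$ is the product of $k_2$, the conditional density of $W_1$ and two coordinates of $X_1-X_2$. In particular $\|u\|_{(1)}\lesssim1$. Integrate by parts once in $x$ and once in $w$. Young's inequality then bounds the integral by $C\|K\|_1\|(k_1f)'\|_2\|u'\|_2\lesssim1$. First derivatives need only one integration by parts.

We have $m(b)=(1-1/l)EH_b+EH_0/l$, and the gradient of $EH_b$ at zero is $-E[(X-\mu)(K_h*f)'(y-W)]$. Part (i) follows from the bound for $\Gamma$, from \eqref{kern} and from one integration by parts in $w$.

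Let $\xi_b(\eps_2,X_2)$ and $\eta_b(X_1)$ be the centred conditional expectations of $H_b$. By \eqref{kern} and the boundedness of $f$ and $g$, both $\xi_0-\xi$ and $\eta_0-\eta$ have $L^2$ norm $O(h^s)$. The gradients of $\xi_b$ and $\eta_b$ in $b$ have bounded $L^2$ norms. For $\xi_b$, integrate by parts in $w$ and use that $f$ is bounded. For $\eta_b$, integrate by parts in $x$ and use that the density of $X^T(\alpha+b)$ is at most $2B$. Consequently
\[
E(\xi_b-\xi)^2+E(\eta_b-\eta)^2\lesssim h^{2s}+|b|^2 .
\]

The Hoeffding decomposition gives
\[
R(b)=\frac1n\sum_j(\xi_b-\xi)(\eps_j,X_j)+\frac1l\sum_i(\eta_b-\eta)(X_i)+R_1+R_2 .
\]
Here $R_1$ is the degenerate sum over $i\ne j$. It is orthogonal to $\Lambda$, and $ER_1^2\le2EH_b^2/(nl)\lesssim1/(NLh)$. The term $R_2$ is the centred sum over $i=j$, and $ER_2^2\lesssim1/(NL^2h)$. This proves (ii). It also gives $|E[\Lambda R_2]|\lesssim(NLh)^{-1/2}(NL)^{-1/2}\lesssim\rho_+$.

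Since $\xi$ is independent of $X$, we are left with
\[
E[\Lambda R(b)]=\frac{E[\xi\xi_b]-E\xi^2}n+\frac{E[\eta\eta_b]-E\eta^2}l+\frac{E[\eta\xi_b]}l+O(\rho_+),
\]
where each product is evaluated at a single observation. The three expectations that depend on $b$ have the form \eqref{Gam}. At $b=0$, the first two numerators are $O(h^{2s})$ by \eqref{kern}, because $\|\xi f\|_{(s)}+\|\eta g\|_{(s)}\lesssim1$. The third numerator is zero there. Taylor expansion in $b$ proves (iii).
\end{proof}

\section{The least squares slope}
Consider $n\asymp N$ complete cases, with empirical covariance matrix $\hat\Sigma$ and least squares slope $\hat\alpha$. Let $\Omega$ be the event that the eigenvalues of $\hat\Sigma$ are at least $1/(2B)$ and $|\hat\alpha-\alpha|\le b_0/2$. Put
\[
b=(\hat\alpha-\alpha)1_\Omega,\qquad b^\circ=\frac1n\sum_j\nu_j,\qquad\nu_j=\Sigma^{-1}(X_j-\mu)(\eps_j-E\eps).
\]

\begin{lemma}\label{ols}
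Uniformly over $\cP$, $P(\Omega^c)\lesssim N^{-4}$, $E|b^\circ|^8\lesssim N^{-4}$ and $E|b-b^\circ|^4\lesssim N^{-4}$.
\end{lemma}
\begin{proof}
By the Marcinkiewicz--Zygmund inequality, each of $b^\circ$, $\bar X-\mu$, $\bar\eps-E\eps$ and $\hat\Sigma-\Sigma$ has $L^8$ norm $O(N^{-1/2})$. Whenever $\hat\Sigma$ is invertible,
\[
\hat\alpha-\alpha-b^\circ=\hat\Sigma^{-1}\{(\Sigma-\hat\Sigma)b^\circ-(\bar X-\mu)(\bar\eps-E\eps)\}.
\]
Markov's inequality now gives the bound for $P(\Omega^c)$. By the Cauchy--Schwarz inequality, the right side restricted to $\Omega$ has $L^4$ norm $O(1/N)$, and so does $b^\circ1_{\Omega^c}$.
\end{proof}

\end{document}
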